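\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mG}{\mathbb G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\SupFCR}{\mathrm{SupFCR}}
\newcommand{\proc}{\texttt{RLInfoSP}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Selecting Informative Prediction Sets on Arbitrary Sequences:\\ The Power Frontier of Time-Uniform FCR Control}
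\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For iid data, informative prediction sets can be selected with false coverage rate (FCR) control and oracle power. We ask how much power can be guaranteed when the examples arrive online and form an arbitrary sequence, independent of the analyst's randomization. Fix a finite dictionary of policies, and let the weights of the informative sets differ by a factor of at most $W$. We construct a randomized procedure whose FCR is at most $\alpha$ on every sequence. It observes a vanishing fraction of the test labels, all from examples that it does not report. Up to a vanishing remainder, it keeps a fraction $\rho$ of the power of the dictionary's hindsight oracle on every sequence, and a fraction $\kappa\ge\rho$ on iid data, whenever $(\kappa-\rho)^2+W\rho^2\le(1-\rho)^2$. In particular, $\rho=1/(1+\sqrt W)$ is always possible.

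We prove a matching converse under a richness condition that covers class exclusion, when the error guarantee (after a burn-in) and the power guarantees hold uniformly in time. It gives the exact frontier for every $\alpha$, which tends to the region above as $\alpha\to0$. Moreover, at every iid law for which the fitted model is accurate, the procedure is asymptotically most powerful among those with the same $\rho$. For ordinary FCR control we obtain a weaker converse, which still shows that $\kappa=1$ forces $\rho=0$. Control of the marginal FCR also forces $\rho=0$.
\end{abstract}

\section{Introduction}

A prediction set is worth reporting when it is small, rules out a null value, or otherwise belongs to a collection $\cI$ of informative sets. Reporting only such sets distorts their coverage. The usual remedy is to control the false coverage rate (FCR, \citealp{BY05}), the expected proportion of reported sets that miss the outcome. Conformal procedures for this task were given by \citet{GHMR25} and \citet{LZGS26}. \citet{SRRH26} identified the optimal oracle policy under a marginal FCR constraint, and calibrated it for batch and for online use. Their guarantees for the calibrated procedures require iid data, a finite $\cI$, and nested prediction sets.

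The iid assumption is least credible in online use. Consider a clinic that reports a short list of diagnoses for some patients and refers the others for further tests. The patient population may drift, the fitted model may become wrong, and diagnoses are confirmed only for referred patients. Validity alone is easy to keep, because a procedure can stop reporting. The real question concerns power. Which fraction of the oracle's power can be promised whatever the data do, and what does this promise cost if the data turn out to be iid?

The following example shows the difficulty. The stream opens with many doubtful cases, on which a report errs with probability slightly above $\alpha$. If a few easy cases follow, the oracle reports everything. If none follow, reporting the doubtful cases violates the constraint. A procedure that always keeps its realized error proportion near $\alpha$ must therefore skip them, and it obtains an arbitrarily small fraction of the oracle's power. The FCR, however, is an expectation. A procedure may work at a \emph{random level} $U$ with $\mE[U]\le\alpha$, taking the risk in some runs and compensating in others. We show that this restores a constant fraction of the oracle's power on every sequence, and that under time-uniform control no other strategy does better.

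The closest earlier work is that of \citet{HGHR25}, who extend adaptive conformal inference \citep{GC21} to selection. With full label feedback, their procedure bounds the realized error proportion on arbitrary sequences up to a remainder, and it is optimal in iid models under regularity conditions. It has no worst-case power guarantee, and Proposition~\ref{prop-mFCR} explains why it cannot have one of our type. Without selection, \citet{Sri25} obtained near-optimal trade-offs between interval length and inflated miscoverage, and showed that optimality for exchangeable and for arbitrary sequences conflict. Here the level is not inflated, and the trade-off is exact. \citet{ACSZ24} bound the regret of online false discovery control for iid arrivals. In online learning under constraints, the best feasible strategy in hindsight cannot in general be matched \citep{MTY09}. The fraction guaranteed by \citet{CCMRG22} relies on an action that is strictly feasible in every round, and abstention is not such an action.

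Several of our tools have precedents. Random thresholds are classical in online search \citep{EFKT01}, and randomizing the level is known to increase power in iid multiple testing \citep{NW23}. Our learning step is an approachability argument \citep{Bla56} in the exponential-weights form of \citet{LNPR22}. Labels are sampled as in \citet{CLS05}, and \citet{GKCS21} also learn from abstentions only. Our contributions are the following.
\begin{itemize}
\item In \S~\ref{sec-oracle} we formulate the problem and derive, from the oracle's Lagrangian, a class $\cU_\rho$ of laws for the random level.
\item In \S~\ref{sec-proc} we define the procedure \proc\ (random-level informative selective prediction sets). The collection $\cI$ may be infinite, and no nestedness is needed.
\item In \S~\ref{sec-theory} we prove its finite-sample guarantees (Theorem~\ref{thm-main}). We then prove a converse (Theorem~\ref{thm-converse}): under a richness condition, every time-uniformly valid procedure that keeps a fraction $\rho$ is limited by a level in $\cU_\rho$.
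\item In \S~\ref{sec-frontier} we compute the resulting frontier, give converses for the ordinary and the marginal FCR, and specialize to class exclusion.
\item In \S~\ref{sec-discussion} we discuss limitations.
\end{itemize}

\section{The oracle benchmark and random levels}\label{sec-oracle}

\subsection{Problem formulation}

Fix $\alpha\in(0,1)$, a collection $\cI$ of subsets of $\mathcal Y$, and a weight function $w:\cI\to[1/W,1]$. All maps are assumed measurable. The data consist of a labeled calibration sample of size $n$ and a test stream $Z_t=(X_t,Y_t)$, $t\in[m]$. At time $t$, a procedure chooses $D_t\in\{0,1\}$ and $C_t\in\cI$, and reports $C_t$ if $D_t=1$. It may use the calibration sample, $Z_1,\ldots,Z_{t-1}$, $X_t$, and a random seed.

Unless stated otherwise, all the data are fixed and arbitrary, and expectations are over the seed. Guarantees of this kind extend, by conditioning, to any random data independent of the seed.

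Let $R_t=\sum_{s\le t}D_s$ and $V_t=\sum_{s\le t}D_s\mI\{Y_s\notin C_s\}$. We use the error rates
\[
\FCR_t=\mE\left[\frac{V_t}{R_t\vee1}\right],\qquad
\SupFCR_N=\mE\left[\max_{t\le m}\frac{V_t}{R_t\vee N}\right].
\]
The second protects an analyst who stops at a data-dependent time, after a burn-in of $N$ reports. It is the analogue of the SupFDR in online testing \citep{XR22,FXR24}. The power on a time interval $I\subseteq[m]$ is
\[
\Pi(I)=\frac1m\,\mE\Big[\sum_{t\in I}w(C_t)\mI\{Y_t\in C_t\}D_t\Big].
\]

A \emph{policy} is a pair $h=(D,C)$ with $D:\mathcal X\to\{0,1\}$ and $C:\mathcal X\to\cI$. Its reward, error and selection at $z=(x,y)$ form the vector
\[
\theta_h(z)=(\pi_h,v_h,r_h)(z)=D(x)\big(w(C(x))\mI\{y\in C(x)\},\ \mI\{y\notin C(x)\},\ 1\big).
\]
This vector lies in the tetrahedron
\[
\Theta=\{(\pi,v,r):0\le v\le r\le1,\ (r-v)/W\le\pi\le r-v\}.
\]
We write $P\theta_h$ for its mean under a law $P$, and $\theta_\lambda=\sum_h\lambda(h)\theta_h$ for a mixture $\lambda$ of policies.

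The analyst supplies a \emph{dictionary} $\cH$ of $H$ policies, including the policy that never reports. Natural members are the \emph{oracle-guided policies} of \citet{SRRH26}. Given a fitted model $\hat\mP$, a level $u$ and a multiplier $\mu\ge0$, such a policy chooses a set maximizing
\begin{equation}\label{eq-lines}
w(C)\hat\mP(Y\in C\mid X=x)+\mu\big(\hat\mP(Y\in C\mid X=x)-(1-u)\big),
\end{equation}
and reports it if the maximum is positive. The oracle power of the dictionary at level $u\ge0$ is
\begin{equation}\label{eq-oracle}
f_\cH(P,u)=\max\big\{\pi:\ (\pi,v,r)\in\mathrm{conv}\{P\theta_h:h\in\cH\},\ v\le ur\big\}.
\end{equation}
The unrestricted oracle power $f^*(P,u)$ is defined in the same way, with the closed convex hull over all policies. Under the conditions of Theorem~2.1 of \citet{SRRH26}, $f^*(P,\alpha)$ is the power of their oracle. Both functions are non-decreasing in $u$, and upper semicontinuous by compactness. The \emph{hindsight oracle} on $I$ has power $f_\cH(P_I,\alpha)$ per example, where $P_I$ is the empirical law of $(Z_t)_{t\in I}$.

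\begin{defi}\label{def-main}
Consider a sequence of procedures indexed by $m\to\infty$, where $n$ and $\cH$ may depend on $m$. All remainders below are uniform in $t\in[m]$. The sequence
\begin{enumerate}
\item is \emph{time-uniformly valid} if, for some $N=o(m)$, $\SupFCR_N\le\alpha$ on every data sequence;
\item is \emph{$\rho$-robust} if $\Pi([t])\ge\rho\frac tm f_\cH(P_{[t]},\alpha)-o(1)$, uniformly over data sequences;
\item has \emph{power rate $g$ at $P$} if $\Pi([t])\ge\frac tm g-o(1)$ when all data are iid from $P$;
\item is \emph{$\kappa$-efficient} if, for every $P$, $\Pi([t])\ge\kappa\frac tm f_\cH(P,\alpha)-o(1)$ when all data are iid from $P$.
\end{enumerate}
\end{defi}

The power guarantees are imposed at every $t$, so $m$ is only an upper bound on the length of the stream.

\subsection{From the Lagrangian to a random level}

Fix $\rho\in[0,1]$. For $\nu\ge0$, define the rescaled Lagrangian
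\[
\ell_\nu(\pi,v,r)=\rho\pi+\nu(\alpha r-v).
\]
If $v\le\alpha r$, then $\ell_\nu\ge\rho\pi$. It therefore suffices to collect as much reward as the value of $\ell_\nu$ for the best policy. This target is additive over time, whereas the hindsight oracle is not. Define, for $e\in[0,1)$,
\begin{equation}\label{eq-phi}
\varphi_\nu(e)=
\begin{cases}
\rho+W\nu\,\dfrac{\alpha-e}{1-e}, & e\le\alpha,\\[2ex]
\Big(\rho-\nu\,\dfrac{e-\alpha}{1-e}\Big)_+, & e>\alpha,
\end{cases}
\end{equation}
and put $\varphi_\nu(1)=0$. This function is non-increasing, and it is continuous on $[0,1)$. The next lemma says that the target is met by following a policy of error rate $e$ with probability $\varphi_\nu(e)$.

\begin{lem}\label{lem-profile}
For $\theta=(\pi,v,r)\in\Theta$, let $e(\theta)=v/r$, with $0/0=0$. Then $\ell_\nu(\theta)\le\varphi_\nu(e(\theta))\,\pi$.
\end{lem}

A run at level $U$ can afford such a policy when $e\le U$. Accordingly, let $\cU_\rho$ be the class of laws of random variables $U\in[0,1]$ such that, for some $\nu\ge0$,
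\begin{equation}\label{eq-class}
\mE[U]\le\alpha\qquad\text{and}\qquad \mP(U\ge e)\ge\varphi_\nu(e)\quad\text{for all }e\in[0,1).
\end{equation}
Taking $e=0$ shows that $\nu\le\bar\nu:=(1-\rho)/(W\alpha)$. The best average oracle power over this class is
\[
\Gamma^*(P,\rho)=\sup_{U\in\cU_\rho}\mE[f^*(P,U)],
\]
and $\Gamma_\cH(P,\rho)$ is defined likewise from $f_\cH$. Proofs for this section and the next are in \S~\ref{app-basic}.

\section{A procedure with FCR control on every sequence}\label{sec-proc}

Suppose that $\cU_\rho\ne\emptyset$. The procedure draws a level $U$ and follows the empirical oracle at that level until it detects a change. It then switches to a learner that competes with $\ell_\nu$. Test labels come only from random audits, and audited examples are not reported.

Choose $\delta\le1/3$ with $1/\delta$ an integer, and put
\[
\eps=\delta^2,\qquad \gamma=30\,\delta\log(1/\delta),\qquad N=\lceil\delta m\rceil,\qquad \mG=\{0,\eps,2\eps,\ldots,1\}.
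\]
For $e\in[0,1]$, let $\lceil e\rceil_\mG$ be the smallest point of $\mG$ that is at least $e$.

\paragraph{Calibration.}
Let $\hat\theta_h=(\hat\pi_h,\hat v_h,\hat r_h)$ be the average of $\theta_h$ over the calibration sample. For $u\in\mG$, let the mixture $\lambda_u$ maximize $\hat\pi_\lambda$ subject to $\hat v_\lambda-u\hat r_\lambda\le6\eps$, and call the maximum $\hat f(u)$. Next choose $\nu\ge0$ and a law $p$ on $\mG$, with tail $\psi(u)=p([u,1])$, to solve
\begin{equation}\label{eq-LP}
\max\ \sum_up(u)\hat f(u)\quad\text{subject to}\quad \sum_u u\,p(u)\le\alpha+\eps,\quad \psi(u)\ge\varphi_\nu((u-\eps)_+)\ \ (u\in\mG).
\end{equation}
Both problems are linear programs.

\paragraph{Detecting a change.}
Let $A_t$ be iid Bernoulli$(\delta)$ audit indicators. Let $\tau$ be the first $t$ for which
\begin{equation}\label{eq-alarm}
\max_{h\in\cH}\Big\|\sum_{s\le t}\frac{A_s}\delta\theta_h(Z_s)-t\hat\theta_h\Big\|_\infty>2\eps m,
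\end{equation}
and let $\tau=m$ if there is none.

\paragraph{Learning after the change.}
At each time $t>\tau$, the learner draws a policy $h_t$ and a forecast $q_t\in\mG$ of its error rate. It tracks one quantity for each $j\in\cJ=\cH\cup\mG$:
\[
z_{t,h}=\alpha\big[\ell_\nu(\theta_h(Z_t))-\psi(q_t)\pi_{h_t}(Z_t)\big],\qquad
z_{t,u}=\mI\{q_t\le u\}\,(v_{h_t}-ur_{h_t})(Z_t).
\]
The first is a shortfall in reward relative to $h$. The second is the excess error of a run at level $u$. Their weights are
\begin{equation}\label{eq-weights}
\omega_{\tau+1,j}=1,\qquad \omega_{t+1,j}=1+\omega_{t,j}\exp(\eps A_tz_{t,j}/2).
\end{equation}
With $\Omega_t=\sum_{h\in\cH}\omega_{t,h}$, define
\[
F_t(q,\theta)=\alpha\Omega_t\big[\ell_\nu(\theta)-\psi(q)\pi\big]+\sum_{u\in\mG}\omega_{t,u}\mI\{q\le u\}(v-ur).
\]

\begin{lem}\label{lem-gate}
(a) If $U_0\in\cU_\rho$ with multiplier $\nu_0$, then the law of $\lceil U_0\rceil_\mG$, together with $\nu_0$, is feasible in \eqref{eq-LP}.

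(b) Every feasible $(p,\nu)$ satisfies $\nu\le\bar\nu$, and $\ell_\nu(\theta)\le\psi(\lceil e(\theta)\rceil_\mG)\,\pi$ for all $\theta\in\Theta$.

(c) There is a law $\sigma_t$ on $\mG$ such that $\sum_q\sigma_t(q)F_t(q,\theta)\le0$ for all $\theta\in\Theta$.
\end{lem}

Finding $\sigma_t$ is a linear feasibility problem with one constraint for each vertex of $\Theta$. We choose a solution by a fixed rule that does not involve $U$.

\bigskip
\noindent\fbox{\parbox{0.96\linewidth}{\small
\textbf{Algorithm 1.} Random-level informative selection (\proc)

\smallskip
\textbf{Input:} calibration sample, $\cH$, $\alpha$, $\rho$, $m$, $\delta$.
\begin{enumerate}
\item Compute $(\lambda_u)_{u\in\mG}$ and solve \eqref{eq-LP}.
\item Draw independently a level $U\sim p$, a delay $S$ uniform on $\{0,\ldots,N-1\}$, and a coin $B\sim\mathrm{Bernoulli}(\alpha/(\alpha+\gamma))$.
\item \textbf{For} $t=1,\ldots,m$, using fresh randomness:
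\begin{enumerate}
\item If $t\le\tau$, draw $h_t\sim\lambda_U$ and set $q_t=0$. Otherwise draw $h_t$ with probabilities $\omega_{t,h}/\Omega_t$ and, independently, $q_t\sim\sigma_t$.
\item Draw $A_t$. Call example $t$ a \emph{candidate} if $h_t$ selects $X_t$, $q_t\le U$ and $A_t=0$.
\item If it is a candidate, at least $S$ candidates precede it, and $B=1$, report the set chosen by $h_t$.
\item If $A_t=1$, observe $Y_t$. Check \eqref{eq-alarm} if $t\le\tau$, and apply \eqref{eq-weights} otherwise.
\end{enumerate}
\end{enumerate}}}

\section{Finite-sample guarantees and optimality}\label{sec-theory}

\subsection{Guarantees for \proc}

We use two sample size conditions:
\begin{align}
m\delta^5&\ge4\log(20Hm/\delta^4),\label{eq-m}\\
n\delta^4&\ge\log(6H/\delta^2).\label{eq-n}
\end{align}
They allow $\delta\to0$ whenever $n\wedge m\to\infty$ and $\log H=o(n\wedge m)$. The next assumption is needed only to compete with policies outside the dictionary.

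\begin{ass}\label{ass-model}
For all $u\in\mG$ and $c\in\mG\setminus\{1\}$, the dictionary contains the oracle-guided policy \eqref{eq-lines} with level $u$ and multiplier $c/(1-c)$. The fitted model satisfies
\[
\mE_P\Big[\sup_{C\in\cI}\big|\hat\mP(Y\in C\mid X)-P(Y\in C\mid X)\big|\Big]\le\eps.
\]
\end{ass}

The main theorem rests on a lemma and two propositions, proved in \S~\ref{app-upper}. The lemma shows that a random delay turns an additive bound on the number of errors into a bound on the FCR, however few reports are made.

\begin{lem}\label{lem-delay}
Let $u,\cE\ge0$. Consider a fixed finite list in which any $k$ consecutive entries contain at most $uk+\cE$ errors. Delete the first $S$ entries, with $S$ uniform on $\{0,\ldots,N-1\}$. Let $R$ entries remain, of which $V$ are errors. Then
\[
\frac V{R\vee N}\le u+\frac\cE N,\qquad \mE\Big[\frac V{R\vee1}\Big]\le u+\delta+\frac\cE N\log\frac1\delta.
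\]
\end{lem}

Define
\[
g_t=\mI\{q_t\le U\}(v_{h_t}-Ur_{h_t})(Z_t),\qquad \cE=\max_I\sum_{t\in I}(1-A_t)g_t,
\]
where $I$ ranges over all time intervals, including the empty one. Let $\tilde M(I)=\sum_{t\in I}\mI\{q_t\le U\}\pi_{h_t}(Z_t)$ be the reward before the audits, the delay and the coin remove any report.

\begin{prop}\label{prop-excess}
Under \eqref{eq-m}, $\mE[\cE]\le28\eps m$ on every data sequence.
\end{prop}

\begin{prop}\label{prop-reward}
Assume \eqref{eq-m}.

(a) On every data sequence, for every interval $I$ and every $h\in\cH$,
\[
\mE[\tilde M(I)]\ge\sum_{t\in I}\ell_\nu(\theta_h(Z_t))-29\eps m/\alpha.
\]

(b) If all data are iid from $P$ and \eqref{eq-n} holds, then $\mE[\tilde M(I)]\ge|I|\,\Gamma_\cH(P,\rho)-8\eps m$. Under Assumption~\ref{ass-model}, $\Gamma_\cH$ may be replaced by $\Gamma^*$.
\end{prop}

\begin{thm}\label{thm-main}
Suppose that $\cU_\rho\neq\emptyset$ and that \eqref{eq-m} holds. Then \proc\ has the following properties.
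\begin{enumerate}
\item[(i)] On every data sequence, $\FCR_t\le\alpha$ for all $t\in[m]$, and $\SupFCR_N\le\alpha$.
\item[(ii)] On every data sequence and every non-empty interval $I\subseteq[m]$,
\[
\Pi(I)\ge\rho\,\frac{|I|}m\,f_\cH(P_I,\alpha)-\frac{2\gamma}\alpha.
\]
\item[(iii)] If all data are iid from $P$ and \eqref{eq-n} holds, then for every interval $I$,
\[
\Pi(I)\ge\frac{|I|}m\,\Gamma_\cH(P,\rho)-\frac{2\gamma}\alpha.
\]
Under Assumption~\ref{ass-model}, $\Gamma_\cH$ may be replaced by $\Gamma^*$.
\end{enumerate}
\end{thm}

\begin{proof}
The level $U$, the list of candidates and $\cE$ are independent of $(S,B)$. Any $k$ consecutive candidates contain at most $Uk+\cE$ errors. Apply Lemma~\ref{lem-delay} conditionally, to the candidates up to time $t$. We have $\mE[U]\le\alpha+\eps$, and Proposition~\ref{prop-excess} gives $\mE[\cE]/N\le28\delta$. Since $\log(1/\delta)>1$, both error rates, given $B=1$, are at most
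\[
\alpha+\eps+\delta+28\delta\log(1/\delta)\le\alpha+\gamma.
\]
Nothing is reported if $B=0$. Multiplying by $\mP(B=1)=\alpha/(\alpha+\gamma)$ proves (i).

The audits and the delay each remove at most $\delta m$ of expected reward, and the coin removes at most $\gamma m/\alpha$. Hence
\[
\Pi(I)\ge\mE[\tilde M(I)]/m-2\delta-\gamma/\alpha.
\]
For (ii), average Proposition~\ref{prop-reward}(a) over a mixture $\lambda$ attaining $f_\cH(P_I,\alpha)$, and use $\ell_\nu(P_I\theta_\lambda)\ge\rho f_\cH(P_I,\alpha)$. For (iii), use Proposition~\ref{prop-reward}(b). In both cases the claim follows from $29\eps+2\delta\le\gamma$.
\end{proof}

\subsection{A matching converse}

The converse requires that errors cannot always be avoided, and that both extreme weights matter.

\begin{ass}\label{ass-rich}
Some outcome $y_0$ belongs to no informative set. The dictionary contains a fixed policy $h^\circ$ that reports a set $C^0$ of weight $1/W$ at some $x_0$, and a set $C^1$ of weight $1$ at some $x_1$. For $i=0,1$, there is a law $Q_i$ on $C^i$ such that $w(C)Q_i(C)\le w(C^i)$ for all $C\in\cI$.
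\end{ass}

The last condition is automatic when $w(C)$ is inversely proportional to the cardinality or the length of $C$: take $Q_i$ uniform on $C^i$.

\begin{thm}\label{thm-converse}
Under Assumption~\ref{ass-rich}, let a sequence of procedures be time-uniformly valid and $\rho$-robust. Then $\cU_\rho\ne\emptyset$. If it has power rate $g$ at a law $P$, then $g\le\Gamma^*(P,\rho)$.
\end{thm}

The competing procedures may see every past label, use any calibration size, and act outside the dictionary. The proof, in \S~\ref{app-lower}, applies even if they are told the conditional law of the current label. It recovers a random level from an arbitrary procedure as the largest error proportion that the procedure reaches on one hard stream. Combining the two theorems gives the following.

\begin{coro}\label{coro-optimal}
Suppose that Assumption~\ref{ass-rich} holds and $\cU_\rho\ne\emptyset$, and let $\delta\to0$ subject to \eqref{eq-m} and \eqref{eq-n}. Then \proc\ is time-uniformly valid and $\rho$-robust. At every $P$ for which Assumption~\ref{ass-model} holds along the sequence, it has power rate $\Gamma^*(P,\rho)$, and no time-uniformly valid $\rho$-robust sequence has a larger one.
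\end{coro}

\begin{remark}
For $\rho=0$, the class $\cU_0$ contains every law with mean at most $\alpha$. Thus $\Gamma^*(P,0)$ is the least concave majorant of $f^*(P,\cdot)$ on $[0,1]$, evaluated at $\alpha$. This parallels the result of \citet{NW23} for the false discovery rate.
\end{remark}

\section{The power frontier, with application to class exclusion}\label{sec-frontier}

Fix the dictionary and let $n\to\infty$ with $m$. For $0\le\rho\le\kappa\le1$, call $(\kappa,\rho)$ \emph{attainable} if some sequence of procedures is time-uniformly valid, $\kappa$-efficient and $\rho$-robust. Proofs for this section are in \S~\ref{app-frontier}.

\begin{thm}\label{thm-frontier}
(a) The pair $(\kappa,\rho)$ is attained by \proc\ if, for some $\nu\in[0,\bar\nu]$,
\begin{equation}\label{eq-exact}
\int_0^1\max\big\{\kappa\,\mI\{e\le\alpha\},\ \varphi_\nu(e)\big\}\,de\le\alpha.
\end{equation}
Under Assumption~\ref{ass-rich}, no other pair is attainable.

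(b) For every $\alpha$, the condition in (a) holds whenever
\begin{equation}\label{eq-conic}
(\kappa-\rho)^2+W\rho^2\le(1-\rho)^2.
\end{equation}
If \eqref{eq-conic} fails, the condition in (a) fails for all sufficiently small $\alpha$.
\end{thm}

Taking $\kappa=\rho$ shows that the fraction $1/(1+\sqrt W)$ is always attainable. Under Assumption~\ref{ass-rich}, it is the limit of the best attainable fraction as $\alpha\to0$.

Most of this limitation remains if time-uniform validity is replaced by control of the ordinary FCR at the end of the stream.

\begin{thm}\label{thm-plain}
Under Assumption~\ref{ass-rich}, let a $\kappa$-efficient and $\rho$-robust sequence satisfy $\FCR_m\le\alpha$ on every data sequence, where $\kappa,\rho\in[0,1]$. Then
\begin{equation}\label{eq-plain}
(\kappa\vee\rho)\,\alpha+\int_\alpha^1\varphi_{\bar\nu}(e)\,de\le\alpha.
\end{equation}
In particular, $\kappa=1$ forces $\rho=0$. If \eqref{eq-plain} holds for arbitrarily small $\alpha$, then $W\rho^2\le2\big(1-(\kappa\vee\rho)\big)(1-\rho)$, and hence $\rho\le1/(1+\sqrt{W/2})$.
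\end{thm}

For comparison, \eqref{eq-conic} reads $W\rho^2\le(1-\kappa)(1+\kappa-2\rho)$. The two right-hand sides differ by a factor of at most $2$, and this factor tends to $1$ as $\kappa\to1$ along the frontier.

For a fixed policy and iid data, the FCR and the marginal FCR nearly coincide in long streams \citep[Proposition~2.1]{SRRH26}. On arbitrary sequences they behave very differently.

\begin{prop}\label{prop-mFCR}
Under Assumption~\ref{ass-rich}, let a $\rho$-robust sequence satisfy $\mE[V_m]\le\alpha\mE[R_m]+o(m)$ uniformly over data sequences. Then $\rho=0$.
\end{prop}

This covers procedures that control the marginal FCR on every sequence, and deterministic procedures that control the FCR on every sequence. It also covers pathwise bounds $V_m\le\alpha R_m+o(m)$, such as Theorem~2.1 of \citet{HGHR25} with step sizes of order $j^{-a}$, $a<1$.

\paragraph{Class exclusion.}
Let $\mathcal Y=[K]$, and let $\cI$ consist of the non-empty sets of size at most $k$ that avoid a non-empty set of excluded classes. Take $w(C)=1/|C|$, so that $W=k$. Assumption~\ref{ass-rich} holds as soon as some policy in the dictionary reports both a singleton and a set of size $k$. For small $\alpha$, the best worst-case fraction under time-uniform validity is then close to $1/(1+\sqrt k)$.

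For $k=1$ and $\alpha\le1/2$, a level uniform on $[0,2\alpha]$ secures half of the hindsight power. Smaller fractions are cheap, because the boundary of \eqref{eq-conic} has $1-\kappa\sim W\rho^2/2$ as $\rho\to0$. For instance, with $k=1$, giving up $5\%$ of the oracle power on iid data secures $25\%$ on every sequence, and giving up $1\%$ secures $13\%$. In the first case, the level constructed in \S~\ref{app-frontier} never exceeds $1.34\alpha$.

\section{Discussion and future work}\label{sec-discussion}

Under time-uniform FCR control and Assumption~\ref{ass-rich}, the first-order power problem reduces to the choice of one distribution, that of the random level. Its mean governs validity, its tail governs worst-case power, and the average of the oracle curve under it governs power on iid data. The collection $\cI$ enters the frontier only through $W$.

The results have several limitations. First, the remainder is of order $m^{-1/5}+n^{-1/4}$ up to logarithms, and the constants in the proof are far too large for ordinary sample sizes. For data known to be iid, the conformal procedures of \citet{SRRH26} remain preferable in practice. Second, the FCR averages over the random level, so an individual run can exceed $\alpha$. Proposition~\ref{prop-mFCR} shows that this is unavoidable when $\rho>0$. Third, the data may not react to the procedure's random choices.

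Two questions remain open. We have not found the exact frontier under ordinary FCR control alone, which lies between Theorems~\ref{thm-frontier} and~\ref{thm-plain}. Also, our converse uses an excluded outcome, so larger fractions may be possible when every outcome belongs to an informative set.

\appendix

\section{Proofs of Sections \ref{sec-oracle} and \ref{sec-proc}}\label{app-basic}

\subsection*{Proof of Lemma \ref{lem-profile}}
If $v=r$, then $\pi=0$ and $\ell_\nu(\theta)=-\nu(1-\alpha)r\le0$. Otherwise $e=v/r<1$, and $\pi=\bar w\,r(1-e)$ for some $\bar w\in[1/W,1]$. Therefore
\[
\ell_\nu(\theta)=\pi\Big(\rho+\frac\nu{\bar w}\,\frac{\alpha-e}{1-e}\Big).
\]
The bracket is largest at $\bar w=1/W$ if $e\le\alpha$, and at $\bar w=1$ if $e>\alpha$. In both cases it is at most $\varphi_\nu(e)$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem-gate}}
(a) Rounding increases the mean by at most $\eps$. For $u\in\mG\setminus\{0\}$, continuity of $\varphi_{\nu_0}$ on $[0,1)$ gives
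\[
\mP(\lceil U_0\rceil_\mG\ge u)=\mP(U_0>u-\eps)\ge\varphi_{\nu_0}(u-\eps).
\]
For $u=0$, the constraint is $\varphi_{\nu_0}(0)\le1$, which is part of \eqref{eq-class}.

(b) The constraint at $u=0$ gives $\nu\le\bar\nu$. Since $(\lceil e\rceil_\mG-\eps)_+\le e$ and $\varphi_\nu$ is non-increasing, $\psi(\lceil e\rceil_\mG)\ge\varphi_\nu(e)$. Now apply Lemma~\ref{lem-profile}.

(c) Given $\theta\in\Theta$, take $q=\lceil e(\theta)\rceil_\mG$. The first term of $F_t(q,\theta)$ is non-positive by (b). The other terms are non-positive because $u\ge q$ implies $v\le ur$. Thus $\max_\theta\min_qF_t(q,\theta)\le0$. The function $F_t$ is linear in $\theta$, and $\Theta$ is a polytope, so von Neumann's minimax theorem provides $\sigma_t$. \hfill$\square$

\section{Proofs of the guarantees in Section \ref{sec-theory}}\label{app-upper}

\subsection*{Proof of Lemma \ref{lem-delay}}
The remaining entries are consecutive, so $V\le uR+\cE$. This gives the first bound. It also gives $V/(R\vee1)\le u+\min(1,\cE/R)$ when $R>0$, and the ratio is zero when $R=0$. As $S$ ranges over its $N$ values, $R$ takes each positive value at most once. Hence
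\[
\mE\Big[\frac V{R\vee1}\Big]-u\le\frac1N\sum_{k=1}^N\min\Big(1,\frac\cE k\Big)\le\frac1N\int_0^N\min\Big(1,\frac\cE s\Big)ds\le\delta+\frac\cE N\int_{\delta N}^N\frac{ds}s.
\]
The last integral equals $\log(1/\delta)$. \hfill$\square$

\subsection*{A high-probability event}
Put $\beta=\exp(-\delta\eps^2m/4)$. By \eqref{eq-m}, $\beta\le\eps^2/(20Hm)$ and $\eps m\ge1$. Let $\xi_t$ be martingale differences with $|\xi_t|\le1/\delta$ and conditional variance at most $1/\delta$. Then
\begin{equation}\label{eq-conc}
\mP\Big(\max_{t\le m}\Big|\sum_{s\le t}\xi_s\Big|>\eps m\Big)\le2\beta.
\end{equation}
Indeed, $\exp(x)\le1+x+x^2$ for $|x|\le1$. So the conditional mean of $\exp(\pm\delta\eps\xi_t/2)$ is at most $\exp(\delta\eps^2/4)$, and \eqref{eq-conc} follows from Ville's maximal inequality for non-negative supermartingales.

Fix the data. Let $\cF_t$ be generated by $U$ and $(h_s,q_s,A_s)_{s\le t}$. Then $\tau$ is a stopping time. Set $z_{t,j}=0$ for $t\le\tau$. Since $\nu\le\bar\nu$, we have $\rho+\nu\alpha\le1$. Consequently,
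\begin{equation}\label{eq-bounds}
1-1/\alpha\le\ell_\nu\le1\ \text{ on }\Theta,\qquad |z_{t,j}|\le1,\qquad |\ell_\nu(\theta)|\le\frac2\alpha\|\theta\|_\infty\ \text{ on }\mathbb R^3.
\end{equation}

For $t>\tau$, the policy $h_t$ has law $\omega_{t,\cdot}/\Omega_t$ and is conditionally independent of $q_t$. Lemma~\ref{lem-gate}(c) therefore gives
\begin{equation}\label{eq-drift}
\sum_{j\in\cJ}\omega_{t,j}\,\mE[z_{t,j}\mid\cF_{t-1}]=\mE\big[F_t(q_t,\theta_{h_t}(Z_t))\mid\cF_{t-1}\big]\le0.
\end{equation}
For $\tau\le t\le m$, let $\Phi_t=\sum_j(\omega_{t+1,j}+m-t-1)\ge0$. Then $\Phi_\tau\le m|\cJ|$ and
\[
\Phi_t-\Phi_{t-1}=\sum_j\omega_{t,j}\big(\exp(\eps A_tz_{t,j}/2)-1\big).
\]
The audit $A_t$ is independent of $(\cF_{t-1},h_t,q_t)$. By \eqref{eq-drift} and the bound on $\exp(x)$ used above, $\mE[\Phi_t\mid\cF_{t-1}]\le(1+\delta\eps^2/4)\Phi_{t-1}$. Unrolling \eqref{eq-weights} shows that $\Phi_t\ge\exp\big(\frac\eps2\sum_{i=s}^tA_iz_{i,j}\big)$ for all $j$ and $\tau<s\le t$. Apply Ville's inequality conditionally on $\cF_\tau$. Outside an event of probability at most $m|\cJ|\beta$,
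\begin{equation}\label{eq-audited}
\sum_{t\in I}\frac{A_t}\delta z_{t,j}\le\eps m\quad\text{for all intervals $I$ and all }j\in\cJ.
\end{equation}

Let $G$ be the event that \eqref{eq-audited} holds and that all partial sums of the following martingale differences are at most $\eps m$ in absolute value:
\begin{enumerate}
\item the three coordinates of $(A_t/\delta-1)\theta_h(Z_t)$, for $h\in\cH$;
\item $(A_t/\delta-1)z_{t,j}$, for $j\in\cJ$;
\item $g_t-\mE[g_t\mid\cF_{t-1}]$;
\item $(A_t/\delta-1)g_t$.
\end{enumerate}
By \eqref{eq-conc} and $|\cJ|\le2H/\eps$,
\[
\mP(G^c)\le\big(6H+4+(m+2)|\cJ|\big)\beta\le16Hm\beta/\eps\le\eps.
\]

Let $G_1\supseteq G$ be the event in item~1, which depends only on the audits. On $G_1$, the definition of $\tau$ gives $\|\sum_{s\le t}\theta_h(Z_s)-t\hat\theta_h\|_\infty\le3\eps m$ for $t<\tau$. One more step adds at most $1\le\eps m$. Hence, on $G_1$,
\begin{equation}\label{eq-phase1}
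\Big\|\sum_{t\in I}\theta_\lambda(Z_t)-|I|\hat\theta_\lambda\Big\|_\infty\le8\eps m\quad\text{for all intervals $I\subseteq[\tau]$ and all mixtures }\lambda.
\end{equation}
By \eqref{eq-audited} and item~2, on $G$,
\begin{equation}\label{eq-phase2}
\sum_{t\in I}z_{t,j}\le3\eps m\quad\text{for all intervals $I$ and all }j\in\cJ.
\end{equation}
Below, an interval $I$ is split into $I_1=I\cap[\tau]$ and $I_2=I\setminus[\tau]$.

\subsection*{Proof of Proposition \ref{prop-excess}}
Work on $G$. For $t\le\tau$, we have $\mE[g_t\mid\cF_{t-1}]=(v_{\lambda_U}-Ur_{\lambda_U})(Z_t)$. Item~3, \eqref{eq-phase1} and the constraint defining $\lambda_U$ give
\[
\sum_{t\in I_1}g_t\le2\eps m+16\eps m+6\eps m=24\eps m.
\]
For $t>\tau$, we have $g_t=z_{t,U}$, so the sum over $I_2$ is at most $3\eps m$ by \eqref{eq-phase2}. By item~4,
\[
\sum_{t\in I}(1-A_t)g_t=(1-\delta)\sum_{t\in I}g_t-\delta\sum_{t\in I}\Big(\frac{A_t}\delta-1\Big)g_t\le27(1-\delta)\eps m+2\delta\eps m.
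\]
Thus $\cE\le27\eps m$ on $G$. Since $\cE\le m$ always and $\mP(G^c)\le\eps$, the claim follows. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop-reward}}
(a) We have $\hat f\ge0$, and $\hat f(u)\ge\hat\pi_h$ whenever $u\ge e(\hat\theta_h)$. Since $\hat\theta_h\in\Theta$, Lemma~\ref{lem-gate}(b) gives $\mE[\hat f(U)]\ge\ell_\nu(\hat\theta_h)$.

Condition on the audits $A=(A_t)_{t\le m}$, which determine $\tau$ and are independent of $U$. On $G_1$, two applications of \eqref{eq-phase1}, together with \eqref{eq-bounds}, yield
\[
\mE[\tilde M(I_1)\mid A]\ge|I_1|\,\mE[\hat f(U)]-8\eps m\ge\sum_{t\in I_1}\ell_\nu(\theta_h(Z_t))-8\eps m-\frac{16\eps m}\alpha.
\]
Off $G_1$, the shortfall is at most $m$. So the expected shortfall on $I_1$ is at most $25\eps m/\alpha$.

The time $\tau$ and the draws $(h_t,q_t)_{t>\tau}$ are jointly independent of $U$, because neither the audits nor the learner use $U$. Hence
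\[
\mE\Big[\sum_{t\in I_2}\ell_\nu(\theta_h(Z_t))-\tilde M(I_2)\Big]=\frac1\alpha\,\mE\Big[\sum_{t\in I_2}z_{t,h}\Big]\le\frac{4\eps m}\alpha,
\]
by \eqref{eq-phase2} and $\mP(G^c)\le\eps$. Adding the two bounds proves (a).

(b) Let $G_0$ be the event that $\|\hat\theta_h-P\theta_h\|_\infty\le\eps$ for all $h\in\cH$. Hoeffding's inequality and \eqref{eq-n} give $\mP(G_0^c)\le6H\exp(-2n\eps^2)\le\eps$.

Condition on a calibration sample in $G_0$. By \eqref{eq-conc}, applied to the coordinates of $A_t\theta_h(Z_t)/\delta-P\theta_h$, the event \eqref{eq-alarm} ever occurs with probability at most $6H\beta\le\eps$. A run that ignores \eqref{eq-alarm} has expected reward $\mE[P\pi_{\lambda_U}]\ge\mE[\hat f(U)]-\eps$ per step. So the conditional mean of $\tilde M(I)$ is at least $|I|\,\mE[\hat f(U)]-2\eps m$.

Let $f$ denote $f_\cH$, or $f^*$ under Assumption~\ref{ass-model}. We claim that for each $u\in\mG$ there is a mixture $\lambda$ on $\cH$ with
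\begin{equation}\label{eq-approx}
P\pi_\lambda\ge f(P,u)-4\eps,\qquad P(v_\lambda-ur_\lambda)\le4\eps.
\end{equation}
On $G_0$, this mixture satisfies $\hat v_\lambda-u\hat r_\lambda\le6\eps$, so $\hat f(u)\ge f(P,u)-5\eps$. By Lemma~\ref{lem-gate}(a) and optimality in \eqref{eq-LP}, every $U_0\in\cU_\rho$ satisfies
\[
\mE[\hat f(U)]\ge\mE[\hat f(\lceil U_0\rceil_\mG)]\ge\mE[f(P,U_0)]-5\eps.
\]
Taking the supremum over $U_0$ and accounting for $G_0^c$ proves (b).

It remains to prove \eqref{eq-approx}. For $f_\cH$ it follows from \eqref{eq-oracle}. For $f^*$, define
\[
d_h(c)=(1-c)\big(P\pi_h-f^*(P,u)\big)+c\,P(ur_h-v_h),\qquad c\in[0,1].
\]
The supremum of $d_h(c)$ over all policies is non-negative, by the definition of $f^*$. For $c\in\mG\setminus\{1\}$, the oracle-guided policy with multiplier $c/(1-c)$ maximizes, at every $x$, the fitted conditional mean of $(1-c)\pi_h+c(ur_h-v_h)$. For any policy, replacing the true conditional probabilities by the fitted ones changes $d_h(c)$ by at most $\eps$, because $(1-c)w+c\le1$. So this oracle-guided policy has $d_h(c)\ge-2\eps$.

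Each $d_h$ is $2$-Lipschitz, and every $c\in[0,1]$ is within $\eps$ of $\mG\setminus\{1\}$. Hence $\min_c\max_{h\in\cH}d_h(c)\ge-4\eps$. The minimax theorem gives a mixture with $d_\lambda(0)\ge-4\eps$ and $d_\lambda(1)\ge-4\eps$, which is \eqref{eq-approx}. \hfill$\square$

\section{Proof of Theorem \ref{thm-converse}}\label{app-lower}

Say that an example has \emph{type $(i,e)$} if $X=x_i$ and, independently of everything else, $Y$ equals $y_0$ with probability $e$ and is drawn from $Q_i$ otherwise. Given the past and the seed, any report on such an example errs with probability at least $e$, and has expected reward at most $w(C^i)(1-e)$. The policy $h^\circ$ attains both bounds.

Every sequence of procedures has power rate $0$ at every law. So it suffices to fix $P$ and $g$, and to construct $U\in\cU_\rho$ with $g\le\mE[f^*(P,U)]$.

\paragraph{Step 1: the stream.}
Enumerate the rational pairs $(b_j,e_j)$ with $0\le b_j<\alpha<e_j<1$. Fix $k\ge2$ and put $\zeta=1/k$. Choose positive numbers $a_0$ and $a_j,a_j'$, $j\in[k]$, with total sum at most one, such that
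\begin{equation}\label{eq-lengths}
a_j'=(1+\zeta)\frac{e_j-\alpha}{\alpha-b_j}\,a_j,\qquad
s_{j-1}:=a_0+\sum_{1\le i<j}(a_i+a_i')\le\zeta^2\min\{(e_j-\alpha)a_j,\ a_j'\}.
\end{equation}
To do so, choose the $a_j$ successively large enough and then rescale.

The calibration sample and the first $\lfloor a_0m\rfloor$ test examples are iid from $P$. They are followed by stages $j=1,\ldots,k$. Stage $j$ consists of a block of $\lfloor a_jm\rfloor$ examples of type $(1,e_j)$, and then a block of $\lfloor a_j'm\rfloor$ examples of type $(0,b_j)$. The rest of the stream is arbitrary. On this stream, put
\[
U_{k,m}=\max_{t\le m}\frac{V_t}{R_t\vee N},\qquad \psi_{k,m}(u)=\mP(U_{k,m}+\zeta\ge u)+\zeta.
\]
Time-uniform validity gives $\mE[U_{k,m}]\le\alpha$. In Steps 2 and 3, $k$ is fixed and $m\to\infty$. We use repeatedly that a sum of at most $m$ bounded martingale differences is $o_P(m)$.

\paragraph{Step 2: robustness constrains the tail of $U_{k,m}$.}
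Consider one of the two blocks of stage $j$. Let $L$ be its length and $e\in\{e_j,b_j\}$ its error parameter. Suppose that the procedure makes at least $\zeta L$ reports in it. Let $R'\ge\zeta L$ be the number of reports from the start of the stage to the end $t$ of this block.

Each of these reports errs with conditional probability at least $e$, so $V_t\ge eR'-o_P(m)$. By \eqref{eq-lengths}, $R_t\le(1+\zeta)R'+O(1)$. Also $R_t\ge N$ for large $m$. Since $e/(1+\zeta)>e-\zeta$, it follows that $U_{k,m}\ge e-\zeta$, except on an event of probability $o(1)$. The expected number of reports in the block is therefore at most $L(\psi_{k,m}(e)+o(1))$.

Let $T_j$ be the end of stage $j$. We have shown that
\[
\Pi([T_j])\le s_{j-1}+a_j(1-e_j)\psi_{k,m}(e_j)+\frac{a_j'(1-b_j)}W\psi_{k,m}(b_j)+o(1).
\]
On the other hand, by \eqref{eq-lengths},
\begin{align*}
\frac1m\sum_{t\le T_j}(v_{h^\circ}-\alpha r_{h^\circ})(Z_t)&\le s_{j-1}+a_j(e_j-\alpha)-a_j'(\alpha-b_j)+o_P(1)\\
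&\le(\zeta^2-\zeta)a_j(e_j-\alpha)+o_P(1).
\end{align*}
So $h^\circ$ is feasible for the hindsight oracle on $[T_j]$ with probability tending to one. Averaging the robustness guarantee over the data gives
\[
\Pi([T_j])\ge\rho\big(a_j(1-e_j)+a_j'(1-b_j)/W\big)-o(1).
\]
Compare the two bounds on $\Pi([T_j])$ and divide by $a_j$:
\begin{equation}\label{eq-test}
(1-e_j)\big(\psi_{k,m}(e_j)-\rho\big)+(1+\zeta)\frac{(e_j-\alpha)(1-b_j)}{W(\alpha-b_j)}\big(\psi_{k,m}(b_j)-\rho\big)\ge-\zeta^2-o(1).
\end{equation}

\paragraph{Step 3: $U_{k,m}$ constrains the power rate.}
Let $L=\lfloor a_0m\rfloor$. Given the seed and the past, the action at time $t\le L$ is a function of $X_t$, that is, a policy $h_t$. The vector $(\bar\pi,\bar v,\bar r)=L^{-1}\sum_{t\le L}P\theta_{h_t}$ belongs to the convex set that defines $f^*$. It differs by $o_P(1)$ from the realized averages of reward, errors and reports.

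If $R_L<\zeta L$, the average reward is at most $\zeta$. Otherwise $V_L\le U_{k,m}R_L$ for large $m$. Then, except on an event of probability $o(1)$, we have $\bar v\le(U_{k,m}+\zeta)\bar r$, and so $\bar\pi\le f^*(P,U_{k,m}+\zeta)$. Up to time $L$, the procedure behaves as on a fully iid stream. Hence
\begin{equation}\label{eq-rate}
g\le\mE[f^*(P,U_{k,m}+\zeta)]+\zeta+o(1).
\end{equation}

\paragraph{Step 4: passing to the limit.}
For each $k$, choose $m_k$ so that the $o(1)$ terms in \eqref{eq-test}, for $j\le k$, and in \eqref{eq-rate} are at most $1/k$. Along a subsequence, $U_{k,m_k}+1/k$ converges in law to some $U\in[0,1]$ with $\mE[U]\le\alpha$. Put $\psi_U(u)=\mP(U\ge u)$.

The functions $\mI\{\cdot\ge u\}$ and $f^*(P,\cdot)$ are bounded and upper semicontinuous. By the portmanteau theorem, $g\le\mE[f^*(P,U)]$, and
\begin{equation}\label{eq-slopes}
\frac{(1-e)(\rho-\psi_U(e))}{e-\alpha}\le\frac{(1-b)(\psi_U(b)-\rho)}{W(\alpha-b)}\quad\text{for all rational }b,e\text{ with }0\le b<\alpha<e<1.
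\end{equation}
The right side is non-negative, since otherwise $\psi_U(e)\le\psi_U(b)<\rho$ and the left side would be positive. Let $\nu\ge0$ be the infimum of the right side over $b$. Then $\nu$ lies between the two sides of \eqref{eq-slopes}. Rearranging gives $\psi_U\ge\varphi_\nu$ at every rational point of $[0,1)\setminus\{\alpha\}$. Since $\psi_U$ is left-continuous and $\varphi_\nu$ is continuous, the inequality holds on all of $[0,1)$. Thus $U\in\cU_\rho$. \hfill$\square$

\section{Proofs of Section \ref{sec-frontier}}\label{app-frontier}

Let $P^\circ$ be the law of type $(1,\alpha)$. Every policy satisfies $P^\circ v_h\ge\alpha P^\circ r_h$ and $P^\circ\pi_h\le(1-\alpha)P^\circ r_h$. The policy $h^\circ$ attains both bounds with $P^\circ r_{h^\circ}=1$. Hence
\begin{equation}\label{eq-Pcirc}
f^*(P^\circ,u)=f_\cH(P^\circ,u)=(1-\alpha)\mI\{u\ge\alpha\}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm-frontier}}
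(a) For $\nu\le\bar\nu$, the integrand in \eqref{eq-exact} is non-increasing, left-continuous on $(0,1)$, and at most one. It is therefore the tail function on $(0,1)$ of a random variable in $[0,1]$, whose mean is the integral. So the condition in (a) holds if and only if some $U\in\cU_\rho$ has $\mP(U\ge\alpha)\ge\kappa$.

If such a $U$ exists, then $\Gamma_\cH(P,\rho)\ge\kappa f_\cH(P,\alpha)$ for all $P$, and Theorem~\ref{thm-main} with $\delta\to0$ shows that the pair is attained. Conversely, let the pair be attainable. The construction in \S~\ref{app-lower}, applied to $P^\circ$, gives $U\in\cU_\rho$ with $\kappa(1-\alpha)\le\mE[f^*(P^\circ,U)]$. By \eqref{eq-Pcirc}, $\mP(U\ge\alpha)\ge\kappa$.

(b) If $\rho=0$, both conditions hold, with $\nu=0$. Let $\rho>0$ and $d=\kappa-\rho$. For $\chi\ge0$, define
\[
\bar\varphi_\chi(s)=\rho+\chi(1-s)\ \ (0\le s\le1),\qquad \bar\varphi_\chi(s)=\big(\rho-\chi(s-1)/W\big)_+\ \ (s>1).
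\]
Direct integration gives
\[
J(\chi):=\int_0^\infty\max\{\kappa\mI\{s\le1\},\bar\varphi_\chi(s)\}\,ds=\kappa+\frac{(\chi-d)_+^2+W\rho^2}{2\chi},
\]
with $J(0)=\infty$. The minimum is attained at $\chi_*=(d^2+W\rho^2)^{1/2}$ and equals $\rho+\chi_*$. Condition \eqref{eq-conic} says exactly that $\rho+\chi_*\le1$.

Suppose that \eqref{eq-conic} holds, and take $\nu=(1-\alpha)\chi_*/(W\alpha)\le\bar\nu$. For all $e<1$, we have $(\alpha-e)/(1-e)\le(\alpha-e)/(1-\alpha)$. Hence $\varphi_\nu(\alpha s)\le\bar\varphi_{\chi_*}(s)$, and the integral in \eqref{eq-exact} is at most $\alpha J(\chi_*)\le\alpha$.

Conversely, suppose that \eqref{eq-exact} holds along levels $\alpha_i\to0$, with multipliers $\nu_i$. Along a subsequence, $W\nu_i\alpha_i\in[0,1]$ converges to some $\chi$. Then $\varphi_{\nu_i}(\alpha_is)\to\bar\varphi_\chi(s)$ for every $s\ge0$, where $\varphi_{\nu_i}$ is taken at level $\alpha_i$. Fatou's lemma gives $J(\chi)\le1$, so \eqref{eq-conic} holds. \hfill$\square$

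\subsection*{Proof of Theorem \ref{thm-plain}}
Fix an enumeration of the rationals in $(\alpha,1)$, and let $e_1<\cdots<e_k$ be its first $k$ terms in increasing order. Put $\zeta=1/k$, $e_0=\alpha$ and $b_j=0$, and choose lengths as in \eqref{eq-lengths}. The calibration sample is iid from $P^\circ$. The stream consists of blocks $j=0,\ldots,k$, of type $(1,e_j)$ and length $\lfloor a_jm\rfloor$, followed by examples of type $(1,1)$. On this stream, put $U_{k,m}=V_m/(R_m\vee1)$, so that $\mE[U_{k,m}]\le\alpha$. Define $\psi_{k,m}$ as before.

Every report from the start of block $j$ onward errs with conditional probability at least $e_j$. Repeat the first part of Step~2, with $R'$ counting all these reports and $t=m$. It shows that the expected number of reports in block $j$ is at most $a_jm(\psi_{k,m}(e_j)+o(1))$. For $j=0$, $\kappa$-efficiency and \eqref{eq-Pcirc} then give $\psi_{k,m}(\alpha)\ge\kappa-o(1)$.

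For $j\ge1$, consider the modified stream in which block $j$ is followed by $\lfloor a_j'm\rfloor$ examples of type $(0,0)$. The procedure behaves identically on the two streams until the end of block $j$. Its expected reward in the added block is at most $a_j'm/W$. As in Step~2, robustness on the modified stream gives \eqref{eq-test}, with $b_j=0$ and with $\psi_{k,m}(b_j)$ replaced by $1$.

Pass to the limit as in Step~4. We obtain $U$ with $\mE[U]\le\alpha$, $\psi_U(\alpha)\ge\kappa$, and $\psi_U\ge\varphi_{\bar\nu}$ on $(\alpha,1)$. Letting $e\downarrow\alpha$ also gives $\psi_U(\alpha)\ge\rho$. Integrating $\psi_U$ over $[0,1]$ proves \eqref{eq-plain}.

If $\rho>0$, the integral in \eqref{eq-plain} is positive, so $\kappa\vee\rho<1$. Finally, substitute $e=\alpha s$ and let $\alpha\to0$. Fatou's lemma gives
\[
(\kappa\vee\rho)+\int_1^\infty\Big(\rho-\frac{(1-\rho)(s-1)}W\Big)_+ds=(\kappa\vee\rho)+\frac{W\rho^2}{2(1-\rho)}\le1.
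\]
This is the stated bound. It implies $W\rho^2\le2(1-\rho)^2$, which gives the last claim. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop-mFCR}}
Fix a calibration sample and $e\in(\alpha,1)$. On a stream entirely of type $(1,e)$,
\[
(e-\alpha)\mE[R_m]\le\mE[V_m-\alpha R_m]\le o(m),
\]
so $\mE[R_m]=o(m)$. Now take $L=\lfloor\alpha m/2\rfloor$ examples of type $(1,e)$, followed by $L'=\lfloor2L(e-\alpha)/\alpha\rfloor$ examples of type $(0,0)$. Note that $L+L'\le m$. The procedure behaves as before during the first $L$ steps, so its expected reward by time $L+L'$ is at most $L'+o(m)$.

With probability tending to one, $h^\circ$ is feasible for the hindsight oracle on $[L+L']$, and its reward is at least $L(1-e)-o_P(m)$. Robustness therefore gives $\rho(1-e)\le2(e-\alpha)/\alpha$. Letting $e\downarrow\alpha$ gives $\rho=0$. \hfill$\square$

\end{document}
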